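# Sums of ST-Inequalities for the Symmetric Quadratic Assignment Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The box inequalities of Jünger and Kaibel are the symmetric members of a larger class, the ST-inequalities. A sum of non-symmetric ST-inequalities can be symmetric as well. We ask what is lost by ignoring such sums, and show that asymptotically it can be the entire lower bound. For every $\varepsilon>0$ there are Koopmans/Beckmann instances, with positive symmetric flows and (non-metric) distances, on which all box inequalities together yield at most $\varepsilon$ times the optimum, while the sums yield at least $1-\varepsilon$ times the optimum. For random symmetric 0/1 costs that vanish with probability $\rho$, where $n^{-1/4}\log n\le\rho=o(1)$, the first bound is zero and the second is asymptotically optimal, with high probability. We also give explicit sums that define facets of the symmetric quadratic assignment polytope, but faces of arbitrarily large codimension of the non-symmetric one. One of them uses four classes of rows and of columns, and is violated by order $n^2$ at a point satisfying all box inequalities. With at most three classes of rows and fixed coefficients, the violation is $O(n)$.

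## 1. Introduction

In Lawler's form, the *quadratic assignment problem* asks for a permutation matrix $X=(x_{ij})$ of order $n$ that minimizes

$$\sum_{i<k}\sum_{j\ne l}h_{ijkl}x_{ij}x_{kl}+\sum_{i,j}g_{ij}x_{ij}.$$

An instance is *symmetric* if $h_{ijkl}=h_{ilkj}$. The standard examples are the Koopmans/Beckmann instances, where $h_{ijkl}=f_{ik}d_{jl}$ for symmetric flows $f$ and distances $d$. For symmetric instances, the linearization of Adams and Johnson [1] can be replaced by one with about half as many variables. The two formulations lead to polytopes $\mathcal{QAP}_n$ and $\mathcal{SQAP}_n$, whose basic properties were established in [22, 15, 16].

Jünger and Kaibel [14] obtained cutting planes for both polytopes from the *ST-inequalities*. They proved that an ST-inequality has symmetric coefficients exactly if it is a *box inequality*. They also showed that many box inequalities define facets (see also [17]) and that these are effective on benchmark instances. Further facets of $\mathcal{QAP}_n$, each given by a single hypermetric inequality, are due to Aurora and Mehta [2] and to Aurora and Tiwary [3]. Special box and ST-inequalities are now used inside semidefinite bounds [5, 13]. Without cutting planes, the integrality gap of the Adams/Johnson relaxation for Koopmans/Beckmann maximization is $\sqrt n$ up to logarithmic factors [20, 19].

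The selection in [14] tests each inequality for symmetry separately. But the non-symmetric parts of several ST-inequalities can cancel, and their sum is then an inequality for $\mathcal{SQAP}_n$. *Do the box inequalities capture, at least approximately, what these sums say?* We are not aware of earlier work on this question. We show that the answer is negative, both for the facial structure and for the quality of the bounds.

The reason is that box inequalities test a quadratic form only on matrices of rank one. This is also what separates nonnegative biquadratic forms from sums of squares [6, 7], and we borrow from that theory. The main additional difficulty is to satisfy nonnegativity and all box inequalities exactly, including those with small boxes.

Section 2 fixes the notation and Section 3 introduces the sums. Section 4 derives facets from them. Section 5 compares the two bounds, and Section 6 discusses the limits of the results.

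Throughout, $N=\binom n2$ and $n\ge6$. Norms are Euclidean for vectors and spectral for matrices. We write $a^\circ$ for the vector $a$ with its mean subtracted from every entry.

## 2. Quadratic Functions on Permutations

**The Polytopes.** We use the terminology of [14]. A pair $(i,j)$ is a *node* in row $i$ and column $j$. Two nodes $(i,j),(k,l)$ with $i\ne k$ and $j\ne l$ form an *edge* $[i,j,k,l]$, whose *mate* is $[i,l,k,j]$. An edge and its mate form a *hyperedge*, which we identify with the pair $(ik,jl)$ of two-element sets. For a permutation matrix put

$$y_{[i,j,k,l]}=x_{ij}x_{kl},\qquad z_{ik,jl}=y_{[i,j,k,l]}+y_{[i,l,k,j]}.$$

The convex hulls of the vectors $(x,y)$ and $(x,z)$ are $\mathcal{QAP}_n$ and $\mathcal{SQAP}_n$. The affine hull of $\mathcal{QAP}_n$ is described [16, 22] by the assignment equations and

$$\sum_{l\ne j}y_{[i,j,k,l]}=x_{ij}\quad(k\ne i),\qquad \sum_{k\ne i}y_{[i,j,k,l]}=x_{ij}\quad(l\ne j).\tag{1}$$

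The nonnegative points of the two affine hulls form the relaxations $\mathcal{EQP}_n$ and $\mathcal{SEQP}_n$. The formula for $z$ maps the first into the second.

A function on permutations is *quadratic* if it is affine in $(x,y)$, and *symmetric* if it is affine in $(x,z)$. Such a function $F$ has a well-defined value $LF$ at every point of the respective affine hull. At the barycenter this value is the average $\mathbb EF$ over all permutations. The codimension of a nonempty face is the dimension of the space of quadratic, respectively symmetric, functions that vanish on it.

**Hypermetric, ST-, and Box-Functions.** Let $\varphi(t)=t(t-1)$ and $\langle W,X\rangle=\sum W_{ij}x_{ij}$. For an integer matrix $W$ and an integer $\gamma$, the *hypermetric function* $\varphi(\langle W,X\rangle-\gamma)$ is nonnegative. We call it

- an *ST-function* if all entries of $W$ lie in $\{0,\pm1\}$,
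- a *weighted box function* if $W=ab^T$ with $a,b\in\mathbb Z^n$.

The same names are used for the inequalities stating their nonnegativity. The box inequalities of [14] are the case $a,b\in\{0,\pm1\}^n$, and the 1-box inequalities are the case $a,b\in\{0,1\}^n$.

**Probabilistic Tools.** For a uniformly random permutation, the variance of $\langle W,X\rangle$ is the sum of the squared entries of the doubly centered matrix $W$, divided by $n-1$ [11]. In particular, $a^TXb$ has variance

$$\sigma^2=\frac{\|a^\circ\|^2\|b^\circ\|^2}{n-1}.\tag{2}$$

We also use three tail bounds.

**(T1)** [12] A sum of independent random variables with ranges of lengths $c_g$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum c_g^2)$.

**(T2)** [25, Theorem 1.1] Let $Y_g$ be independent random positive semidefinite operators of norm at most $R$ on a space of dimension $d$, with $\sum\mathbb EY_g=I$. Then $\sum Y_g\succeq I/2$ with probability at least $1-de^{-1/(8R)}$.

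**(T3)** [4, Corollary 3.12 and Remark 3.13] There is an absolute constant $C\ge1$ with the following property. Let $Y$ be a random symmetric matrix of order $d$ whose entries on and above the diagonal are independent, centered, and at most 1 in absolute value. If the variances in each row sum to at most $v$, then $\Pr(\|Y\|>C\sqrt v)\le de^{-v}$.

## 3. The ST-Sums

An *ST-sum* is a nonnegative combination of ST-functions that is symmetric. For a symmetric instance with optimum $\mathrm{OPT}$ we compare two lower bounds:

- $\mathrm{BOX}$ is the minimum over the points of $\mathcal{SEQP}_n$ that satisfy all weighted box inequalities.
- $\mathrm{STB}$ is the minimum over the points of $\mathcal{SEQP}_n$ that satisfy $LF\ge0$ for all ST-sums $F$.

Both are at least as large as the bound obtained from the box inequalities of [14].

We first need a test for symmetry. By subtracting multiples of the assignment equations, we can always make the last row and the last column of a coefficient matrix vanish.

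**Lemma 1.** *Let the matrices $W^t$ vanish in row $n$ and in column $n$, and let $\alpha_t\in\mathbb R$. Then $F=\sum_t\alpha_t\varphi(\langle W^t,X\rangle-\gamma_t)$ is symmetric if and only if*

$$\sum_t\alpha_t\,(W^t_{ij}W^t_{kl}-W^t_{il}W^t_{kj})=0\qquad\text{for all }i,j,k,l.\tag{3}$$

*Proof.* If (3) holds, then mates have equal coefficients in $F$.

For the converse, take distinct $i,k<n$ and distinct $j,l<n$. Fix an assignment outside the rows $i,k,n$ and the columns $j,l,n$. Sum $F$ over the six completions, each with its sign. Monomials containing at most one of the nine remaining nodes cancel. An edge among these nodes lies in one completion, and its mate lies in a completion of the opposite sign. So the sum vanishes for every symmetric function. For our $F$ it equals, up to sign, twice the left-hand side of (3). ∎

For a single term, (3) says that $W$ has rank at most one. Thus $\mathrm{BOX}$ uses every hypermetric inequality that can be written in the variables $(x,z)$, even with the help of the equations.

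The next lemma supplies strong ST-sums. It adapts the sign rounding of Goemans and Williamson [8] and Nesterov [21]. We regard an array $H$ on the hyperedges also as a symmetric matrix indexed by the nodes, with zero entries on all pairs that are not edges.

**Lemma 2.** *Let the entries of $H$ lie in $[-1,1]$, and let $\lambda\ge\max\{\|H\|,\sqrt n\}$. Then every point feasible for $\mathrm{STB}$ satisfies $\sum_eH_ez_e\ge-\lambda n$.*

*Proof.* Let $(\xi_v)$ be a centered Gaussian vector with covariance matrix $I+H/\lambda$, and put $w=\sum_v\operatorname{sign}(\xi_v)x_v$. Then $w^2=(\varphi(w)+\varphi(-w))/2$ is an average of ST-functions. The signs at distinct nodes $u,v$ have correlation $\frac2\pi\arcsin(H_{uv}/\lambda)$. Averaging $w^2$ over $\xi$ therefore gives the ST-sum

$$n+\frac4\pi\sum_e\arcsin(H_e/\lambda)\,z_e.$$

Since $|\arcsin t-t|\le|t|^3$ and $\sum z_e=N$, we obtain $\sum H_ez_e\ge-\frac\pi4\lambda n-N/\lambda^2\ge-\lambda n$. ∎

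## 4. Sum-Facets

A *grid* is a partition of the rows into nonempty classes $P_a$ together with a partition of the columns into nonempty classes $Q_b$. We assume that the last classes contain row $n$ and column $n$. The *table* $M$ of a permutation has the entries $m_{ab}=\sum_{i\in P_a,j\in Q_b}x_{ij}$. Every nonnegative integer matrix with row sums $|P_a|$ and column sums $|Q_b|$ is a table.

Consider a grid with $r+1$ classes of rows and of columns, where $r\ge2$. Fix a table $M^0$ and put $u_{ab}=m_{ab}-m^0_{ab}$. Let $\kappa\in\{1,2\}$, and let $\mathcal A$ be the arc set of a tournament on $\{1,\dots,r\}$. Define

$$F=\kappa\,\varphi(u_{11}+\dots+u_{rr})+\sum_{(a,b)\in\mathcal A}\varphi(\kappa u_{ab}+u_{ba}).\tag{4}$$

**Theorem 1.** *If all entries of $M^0$ are at least 8, then (4) is an ST-sum, and $F\ge0$ defines a facet of $\mathcal{SQAP}_n$. This facet is not defined by any weighted box inequality. The face of $\mathcal{QAP}_n$ defined by $F\ge0$ has codimension $1+\binom r2$.*

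The smallest case is $\varphi(u_{11}+u_{22})+\varphi(u_{12}+u_{21})\ge0$. It uses the same four boxes as a 4-box inequality of [14]. The proof rests on an exchange argument that reduces the question to tables.

**Lemma 3.** *Let $Z$ be a set of tables with all entries at least 4, and suppose that $Z$ affinely spans the real matrices with the given row and column sums. If a quadratic function vanishes on all permutations with table in $Z$, then it is a polynomial of degree at most two in the table.*

*Proof.* First let $G=c_0+\sum c_{ij}x_{ij}$ vanish on these permutations, and assume only that the entries are at least 2. Take rows $i,k$ of one class and columns $j\ne l$. Some permutation with table in $Z$ maps $i$ to $j$ and $k$ to $l$. Exchanging the two images preserves the table, so $c_{ij}+c_{kl}=c_{il}+c_{kj}$. Hence $G$ is invariant under permuting rows within classes, and likewise columns. Averaging over these permutations shows that $G$ is an affine function of the table. It vanishes on $Z$, so $G=0$.

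Now let $G$ be quadratic, and take $i,k,j,l$ as before. On the permutations mapping $i$ to $j$ and $k$ to $l$, consider the change of $G$ caused by exchanging these two images. This change is an *affine* function of the remaining permutation matrix of order $n-2$. It vanishes whenever the remaining table lies in the corresponding translate of $Z$, whose entries are at least 2. By the first paragraph it vanishes identically.

So $G$ is invariant under permuting rows within classes, and likewise columns. Averaging expresses $G$ through the functions $1$, $m_{ab}$, $m_{ab}m_{a'b'}$ and $\binom{m_{ab}}2$. ∎

*Proof of Theorem 1.* Each term of (4) is a multiple of an ST-function. For $\kappa=2$ this is seen by subtracting $\sum_{c=1}^{r+1}u_{cb}=0$ from $2u_{ab}+u_{ba}$.

Write $\ell_0$ and $\ell_{ab}$ for the arguments of $\varphi$ in (4). By Lemma 1, a combination $\alpha_0\varphi(\ell_0)+\sum\alpha_{ab}\varphi(\ell_{ab})$ is symmetric exactly if $\alpha_0=\kappa\alpha_{ab}$ for all arcs. Thus the symmetric combinations are the multiples of $F$.

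The functions $\ell_0$ and $\ell_{ab}$, together with $u_{22},\dots,u_{rr}$ and the $u_{ab}$ with $(a,b)\in\mathcal A$, form a unimodular coordinate system for tables, with origin $M^0$. A unit step changes each entry by at most 2. Let $Z$ consist of the origin, the unit vectors, and all sums of two unit vectors, except those in which an $\ell$-coordinate equals 2. These tables have entries at least 4 and satisfy $F=0$.

A polynomial of degree at most two that vanishes on $Z$ is a combination of the $\varphi(\ell)$. By Lemma 3, the same holds for every quadratic function vanishing on the face. Conversely, the $\varphi(\ell)$ vanish on the face, and the excluded tables show that they are linearly independent. This gives codimension $1+\binom r2$ in $\mathcal{QAP}_n$ and codimension one in $\mathcal{SQAP}_n$.

It remains to show that $F$ is not a multiple of one hypermetric function. Fix an arc $(a,b)$ and a permutation with table $M^0$. Choose exchanges $\tau_1,\tau_1',\tau_2,\tau_2'$ on disjoint pairs of rows as follows. The first two each raise $u_{11}$ by one, the last two each raise $u_{ba}$ by one, and all other changes occur in the last row and column of the table. The mixed second differences of $F$ along $(\tau_s,\tau_t')$ form the matrix $\operatorname{diag}(2\kappa,2)$. For $\varphi(w)$ with $w$ affine in $x$, this matrix has rank at most one. ∎

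## 5. Lower Bounds

The first two results of this section show that the ST-sums can be nearly exact on instances where the box inequalities give almost nothing.

**Theorem 2.** *For every $\varepsilon>0$ there are arbitrarily large Koopmans/Beckmann instances without linear costs such that*

$$\mathrm{BOX}\le\varepsilon\,\mathrm{OPT}\qquad\text{and}\qquad\mathrm{STB}\ge(1-\varepsilon)\,\mathrm{OPT}.$$

*Their flows and distances between distinct elements are symmetric positive integers, bounded in terms of $\varepsilon$ alone.*

**Theorem 3.** *Let $n^{-1/4}\log n\le\rho\le1$. Give each hyperedge, independently, cost 0 with probability $\rho$ and cost 1 otherwise, and let the linear costs be zero. With probability tending to one as $n\to\infty$,*

$$\mathrm{BOX}=0\qquad\text{and}\qquad\mathrm{STB}\ge(1-O(\sqrt\rho))\,N.$$

In Theorem 3 no permutation costs more than $N$. For $\rho\to0$, the two bounds are therefore asymptotically as far apart as possible. The third result locates the number of classes at which a loss of order $n^2$ begins.

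**Theorem 4.** *(i) Let $F=\sum_t\alpha_t\varphi(\langle C^t,M\rangle-\gamma_t)$, with $\alpha_t\ge0$, be a symmetric function on a grid with at most three classes of rows. Every point of $\mathcal{SEQP}_n$ that satisfies the 1-box inequalities has $LF\ge-cn$, where $c$ depends only on the $\alpha_t$ and $C^t$.*

*(ii) In (4), take $r=3$, $\kappa=2$, $\mathcal A=\{(1,2),(2,3),(3,1)\}$, and all entries of $M^0$ equal to $n/16$. There is a $c>0$ such that, for all large multiples $n$ of 16, some point feasible for $\mathrm{BOX}$ has $LF\le-cn^2$.*

All points constructed below come from $\mathcal{EQP}_n$. Adding the constraints of the non-symmetric relaxation would therefore not close these gaps.

**Flat Points.** For $K\ge1$, call a point of $\mathcal{EQP}_n$ *$K$-flat* if $x\equiv1/n$ and $y\le K/(n(n-1))$. The following lemma is the common ingredient of the three proofs. It says that a weighted box inequality can cut off a flat point only if it has substantial slack at the barycenter.

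**Lemma 4.** *Let $n\ge200$, let $F=\varphi(a^TXb-\gamma)$ be a weighted box function, and let $\sigma^2$ be as in (2). Then $LF\ge0$ holds at every $K$-flat point, or*

$$\mathbb EF\ge\frac{\sigma^2}{6000K}.\tag{5}$$

*Proof.* We always have $\mathbb EF\ge\sigma^2-\frac14$, so we may assume $\sigma^2<\frac13$.

Adding an integer to all entries of $a$ or of $b$ only changes $\gamma$. So let 0 be a most frequent entry of both vectors, and let $P,Q$ be their supports. From $\|a^\circ\|^2=\frac1n\sum_{i<k}(a_i-a_k)^2$ we get

$$\|a^\circ\|^2\ge|P|/2,\qquad\|a^\circ\|^2\ge(1-|P|/n)\,\|a\|^2,\tag{6}$$

and likewise for $b$. If $|P|\le1$ or $|Q|\le1$, then $F$ is affine in $x$, and $LF=\mathbb EF\ge0$ at every flat point. Otherwise put

$$W=ab^T,\qquad w=\langle W,X\rangle,\qquad\omega=|P||Q|/n,\qquad\mu=\|a\|^2\|b\|^2/n.$$

By (2) and (6) we have $\omega<\frac43$. Hence $|P|,|Q|<\frac23n$, and then $\mu<3$. Moreover, $\sigma^2\le2\mu$.

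*Case 1: $\mu\le1/(2K)$.* Let $S$ be the sum of the absolute values of the negative entries of $W$. Since $\sum|W_v|\le\mu n$, every $K$-flat point satisfies

$$L\varphi(w)=\frac1n\sum_v\varphi(W_v)+2\sum_{\text{edges }uv}W_uW_vy_{uv}\ \ge\ \frac{2S}n-2S\mu n\cdot\frac{2K}{n^2}\ \ge\ 0.$$

We have $\varphi(w-\gamma)=\varphi(w)+\gamma(\gamma+1-2w)$ and $|Lw|\le\frac12$. So $LF\ge0$ for $\gamma\ge0$. For $\gamma<0$, apply this to $-a$ and $-1-\gamma$, using $\varphi(t)=\varphi(1-t)$.

*Case 2: $\mu>1/(2K)$.* By symmetry let $|P|\le|Q|$, so that $|P|\le n/12$. Let $J\subseteq P\times Q$ be empty, a node, or an edge. A random permutation contains $J$ with probability at least $n^{-|J|}$. Given this, expose the other rows of $P$ one by one. Each avoids $Q$ with probability at least $1-t$, where $t=|Q|/(n-|P|)\le\frac8{11}$. Since $(1-t)^{|P|}\ge e^{-2t|P|}\ge e^{-3}$, the permutation meets $P\times Q$ exactly in $J$ with probability at least $e^{-3}n^{-|J|}$.

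With $\psi(s)=\varphi(s-\gamma)$, it follows that $\mathbb EF\ge e^{-3}\Phi$, where

$$\Phi=\psi(0)+\frac1n\sum_v\psi(W_v)+\frac1{n^2}\sum_{uv}\psi(W_u+W_v)$$

and the sums run over the nodes and edges in $P\times Q$. We bound $\Phi$ in two ways.

At an integer $s$, the value $\psi(s)$ is at least the squared distance from $s$ to $[\gamma,\gamma+1]$. So $\psi(0)+\psi(s)\ge s^2/8$ for $|s|\ge2$. Summing over the nodes gives $\mu\le\omega+11\Phi$.

Next, $\psi(s+s')-\psi(s)-\psi(s')+\psi(0)=2ss'$. For nonzero integers $s,s'$, these four nonnegative values of $\psi$ therefore sum to at least 2. Summing over the at least $(|P||Q|)^2/8$ edges gives $\omega^2/4\le\frac43\Phi$.

If $\omega\ge\mu/2$, then $\Phi\ge3\mu^2/64$. Otherwise $\Phi\ge\mu/22\ge\mu^2/66$. In both cases $\mathbb EF\ge\mu^2/1400\ge\sigma^2/(5600K)$. ∎

Call an array $\delta$ on the hyperedges *balanced* if all sums $\sum_{k\ne i}\delta_{ik,jl}$ and $\sum_{l\ne j}\delta_{ik,jl}$ vanish. If in addition $0\le1+\delta\le K$, then $x\equiv1/n$ and $y=(1+\delta)/(n(n-1))$ define a $K$-flat point. At this point, a hypermetric function $F$ with matrix $W$ has the value

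$$LF=\mathbb EF+\frac{\Delta(W)}{n(n-1)},\qquad\text{where}\quad\Delta(W)=\sum_{i\ne k}\sum_{j\ne l}\delta_{ik,jl}W_{ij}W_{kl}.\tag{7}$$

**Lemma 5.** *Let $n\ge200$. If $\Delta(ab^T)\ge-n\|a\|^2\|b\|^2/(6000K)$ for all $a,b\in\mathbb R^n$, then this point satisfies all weighted box inequalities.*

*Proof.* Since $\delta$ is balanced, $\Delta(ab^T)$ does not change when $a,b$ are replaced by $a^\circ,b^\circ$. By (2) and (7), $LF\ge\mathbb EF-\sigma^2/(6000K)$. Now apply Lemma 4. ∎

**Koopmans/Beckmann Instances.**

*Proof of Theorem 2.* Let $\rho\le1/(4C^2)$ be the reciprocal of an integer, with $C$ from (T3). Fix an odd number $q=2D+1\ge\rho^{-4}$, and put $\Lambda=q\rho^{-4}$ and $\bar\rho=\rho+\rho^2$. We let $n=qm$ and $m\to\infty$.

Split the rows, and in the same way the columns, into $q$ groups of size $m$ indexed by $\mathbb Z_q$. The *color* $c(ik)\in\{0,\dots,D\}$ of a pair is the cyclic distance between its groups. Each color $c\ge1$ has $nm$ pairs. Let $A,B$ be the adjacency matrices of two independent random graphs with edge probability $\rho$, and set

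$$f_{ik}=\Lambda^{-c(ik)}(A_{ik}+\rho^2),\qquad d_{jl}=\Lambda^{c(jl)}(B_{jl}+\rho^2).$$

These numbers become integers after scaling by factors that do not depend on $m$.

*Step 1: Properties of the graphs.* Let $A_c$ have the entry $A_{ik}-\rho$ on the pairs of color $c$, and zero elsewhere. Define $B_c$ likewise, and put $H=\sum_cA_c\otimes B_c$. With probability tending to one the following statements hold, the first three also for $B$.

(a) $\|\sum_c\alpha_cA_c\|\le R:=2C\sqrt{2\rho m}$ for every unit vector $\alpha$.

(b) Every principal submatrix of $A_c$ of order at most $n^{3/5}$ has norm at most $Cn^{1/3}$.

(c) The sum of any row of $A_c$ over any group is $o(m)$, uniformly.

(d) The identity permutation has cost $(\bar\rho^2+o(1))N$.

(e) $\|H\|\le e^2CR\sqrt{\rho n}$.

For (a), apply (T3) with $v=2\rho m$ to the points of a fixed $\frac12$-net of the unit sphere. For (b), use (T3) with $v=n^{2/3}$ and a union bound. Statements (c) and (d) follow from (T1).

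For (e) we use a positivity argument known from Gaussian matrices [10, 23]. Fix $B$ satisfying (a), and let $p=\lceil\log n\rceil$. All moments of $A_{ik}-\rho$ are nonnegative, and hence so is the expected trace of every product of the $A_c$. Therefore

$$\mathbb E\operatorname{tr}H^{2p}=\sum_{c_1,\dots,c_{2p}}\mathbb E\operatorname{tr}(A_{c_1}\cdots A_{c_{2p}})\operatorname{tr}(B_{c_1}\cdots B_{c_{2p}})\le nR^{2p}\,\mathbb E\operatorname{tr}\Big(\sum_cA_c\Big)^{2p}.$$

By (T3) with $v=\rho n$, and since $\|\sum A_c\|\le n$ always holds, the right-hand side is at most $2n^2(CR\sqrt{\rho n})^{2p}$ for large $n$. Markov's inequality gives (e). From now on we fix graphs with these five properties.

*Step 2: The bound $\mathrm{STB}$.* Put $G_{ik,jl}=\bar\rho^2+\bar\rho(A_{ik}+B_{jl}-2\rho)$, which is at most 1. We claim that

$$f_{ik}d_{jl}\ \ge\ G_{ik,jl}+H_{ik,jl}+c(jl)-c(ik).$$

For equal colors this is an equation. For different colors we have $H_{ik,jl}=0$. If $c(jl)<c(ik)$, the right-hand side is then at most 0. If $c(jl)>c(ik)$, the left-hand side is at least $\Lambda\rho^4=q\ge D+1$.

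A permutation maps the pairs of rows bijectively to the pairs of columns. Hence, on the whole affine hull, the color differences contribute 0, and $G$ contributes $(\bar\rho^2+o(1))N$ by (c). Lemma 2, (e), and $q\ge\rho^{-4}$ now give, for large $m$,

$$\mathrm{STB}\ge(\bar\rho^2-C'\rho^3)N,\tag{8}$$

where $C'$ is an absolute constant.

*Step 3: A cheap point.* Let $\nu$ be the following distribution on permutations. Choose one of the $2q$ maps $t\mapsto\pm t+s$ of $\mathbb Z_q$ uniformly, and send each group of rows to its image group by an independent uniform bijection. The mean of $\nu$ has $x\equiv1/n$. Its $y$-value is $1/(2nm)$ if $c(ik)=c(jl)\ge1$, is $1/(n(m-1))$ if both colors are 0, and is zero otherwise.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that subtracts the group means. For $c\ge1$ put $\tilde A_c=\Pi A_c\Pi$ and $\tilde B_c=\Pi B_c\Pi$. These matrices are supported on color $c$ and have zero row sums. By (c), their entries differ from those of $A_c,B_c$ by $o(1)$, so they lie in $[-1,1]$ for large $m$.

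On the edges with $c(ik)=c(jl)=c\ge1$, replace the mean of $\nu$ by

$$y_{[i,j,k,l]}=\frac{1-(\tilde A_c)_{ik}(\tilde B_c)_{jl}}{2nm}.$$

The equations (1) are preserved, so we obtain a $2q$-flat point. Denote its values by $L_1F$. Our final point is the $2q$-flat point given by

$$L=(1-\theta)L_1+\theta\,\mathbb E,\qquad\theta=\rho^3\Lambda^{-D}.$$

Under $L_1$, each color $c\ge1$ costs

$$\big(\bar\rho^2-\rho^2(1-\rho)^2+o(1)\big)nm=(4\rho^3+o(1))\,nm,$$

and color 0 costs at most $4N/q$. The barycenter costs at most $4\Lambda^DN$. So the final point costs at most $10\rho^3N$ for large $m$.

*Step 4: The box inequalities.* For $F=\varphi(a^TXb-\gamma)$ we have

$$L_1F=\mathbb E_\nu F-\frac{\Gamma}{2nm},\qquad\text{where}\quad\Gamma=\sum_{c\ge1}(a^T\tilde A_ca)(b^T\tilde B_cb).$$

By (a) and the Cauchy/Schwarz inequality, $|\Gamma|\le R^2\|\Pi a\|^2\|\Pi b\|^2\le2m\|\Pi a\|^2\|\Pi b\|^2$. Conditioning on the map of the groups and applying (2) to each group gives

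$$\operatorname{Var}_\nu(a^TXb)\ge\frac{\|\Pi a\|^2\|\Pi b\|^2}{q(m-1)}\ge\frac{|\Gamma|}{2nm}.$$

Hence $L_1F\ge-\frac14$, and so $LF\ge\theta\sigma^2-\frac14$. This settles the case $\sigma^2\ge1/(4\theta)$.

Now let $\sigma^2<1/(4\theta)$ and, by symmetry, $\|a^\circ\|\le\|b^\circ\|$. Then $\|a^\circ\|^2=O(\sqrt n)$. Shift $a$ so that 0 is a most frequent entry. By (6), its support has size $O(\sqrt n)$, and $\|a\|^2\le2\|a^\circ\|^2$ for large $m$. The small support implies $\|a-\Pi a\|=o(1)\|a\|$. So (a) and (b) give

$$|a^T\tilde A_ca|=o(\sqrt m)\,\|a^\circ\|^2.$$

Together with $|b^T\tilde B_cb|\le R\|b^\circ\|^2$, this yields $|\Gamma|/(2nm)=o(1)\sigma^2$, uniformly in $a$ and $b$. Since $\mathbb E_\nu F\ge0$, we obtain $LF\ge\theta\,\mathbb EF-o(1)\sigma^2$. For large $m$, either alternative of Lemma 4 now gives $LF\ge0$.

Thus $\mathrm{BOX}\le10\rho^3N$. By (d) and (8), both $\mathrm{STB}$ and $\mathrm{OPT}$ equal $(1+O(\rho))\rho^2N$, with absolute implied constants. Choosing $\rho$ small completes the proof. ∎

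**Random Instances.**

*Proof of Theorem 3.* Write the costs as $1-\rho+H$. Split the matrix $H$ into two parts, each containing one edge from every pair of mates. Then (T3) applies to both parts with $v=\rho n^2$, so $\|H\|\le2Cn\sqrt\rho$ with high probability. Lemma 2 gives the claim on $\mathrm{STB}$.

For $\mathrm{BOX}$ we construct a balanced $\delta$ such that $1+\delta$ is supported on the hyperedges of cost zero. We satisfy the equations by successive corrections on independent samples, as in the golfing scheme of Gross [9].

*Step 1: The samples.* Let $U$ be the orthogonal complement of the balanced arrays, and let $\Pi$ now be the orthogonal projection onto $U$. The all-ones array $\mathbf 1$ lies in $U$. The rows of the node-edge incidence matrix of the complete graph on $n$ nodes have a Gram matrix with least eigenvalue $n-2$. So the projection $\Pi_0$ onto their span has diagonal entries at most $2/(n-2)$. Since

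$$\Pi=\Pi_0\otimes I+I\otimes\Pi_0-\Pi_0\otimes\Pi_0,$$

the diagonal entries of $\Pi$, which are the squared norms of its rows, are at most $5/n$.

Generate the hyperedges of cost zero as the union of twelve independent samples, each of density $\rho_1\ge\rho/12$. Note that $\rho_1^2\sqrt n\ge(\log n)^2/144$. Let $D_t$ be the diagonal matrix with entry $1/\rho_1$ on sample $t$ and zero elsewhere.

*Step 2: The equations.* Put $\theta=n^{-1/4}$ and $\lambda_t=\theta^{t-1}/(1+\theta+\dots+\theta^{11})$. Starting with $r_0=0$, define arrays in $U$ by

$$w_t=\lambda_t\mathbf 1+r_{t-1},\qquad r_t=-\Pi(D_t-I)w_t\qquad(t=1,\dots,12).$$

Suppose that $\|r_{t-1}\|_\infty\le\lambda_t/2$. The array $w_t$ is independent of $D_t$. By (T1), a given entry of $r_t$ therefore exceeds $\lambda_{t+1}/2$ in absolute value with probability at most $2\exp(-2\rho_1^2\sqrt n/45)$. So, with high probability,

$$\lambda_t/2\le w_t\le3\lambda_t/2\quad(t=1,\dots,12),\qquad\|r_{12}\|_\infty\le n^{-3}/2.\tag{9}$$

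By (T2) with $R=5/(n\rho_1)$, we also have $\Pi D_1\Pi\succeq I/2$ on $U$ with high probability. Then there is a $u\in U$ with $\Pi D_1u=r_{12}$ and Euclidean norm at most $1/n$. Put

$$\delta=\sum_{t=1}^{12}D_tw_t+D_1u-\mathbf 1.$$

Since $\Pi D_tw_t=w_t-r_t$, the sum telescopes to $\Pi\delta=0$. Thus $\delta$ is balanced. The array $1+\delta$ is supported on the samples. For large $n$, (9) gives $0\le1+\delta\le K$ with $K=2/\rho_1$.

*Step 3: The box inequalities.* For unit vectors $a,a',b,b'$ let

$$\tau_{ik,jl}=(a_ia_k'+a_ka_i')(b_jb_l'+b_lb_j').$$

This array has Euclidean norm at most 2, and $\langle\delta,\tau\rangle=\Delta(ab^T)$ if $a'=a$ and $b'=b$. With $\tau'=(I-\Pi)\tau$ we have

$$\langle\delta,\tau\rangle=\sum_t\langle(D_t-I)w_t,\tau'\rangle+\langle D_1u,\tau'\rangle.$$

Given a $w_t$ that satisfies (9), the $t$-th summand exceeds $8\lambda_t\sqrt n/\rho_1$ in absolute value with probability at most $2e^{-14n}$, by (T1).

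Take a $\frac18$-net of the unit sphere with at most $17^n$ points. As $17^4<e^{12}$, with high probability $|\langle\delta,\tau\rangle|\le9\sqrt n/\rho_1$ holds for all quadruples from the net. By multilinearity, twice this bound holds for all unit vectors. For large $n$ we have $18\sqrt n/\rho_1\le n/(6000K)$. Lemma 5 thus yields a point of cost zero that is feasible for $\mathrm{BOX}$. ∎

**Three and Four Classes.**

*Proof of Theorem 4.* (i) Let $w=\sum_{i\in P,j\in Q}x_{ij}$. The 1-box inequality with $\gamma=\lfloor Lw\rfloor$ implies $Lw^2\ge(Lw)^2$. Hence $L(w-\xi)^2\ge0$ for every real $\xi$.

Given $a,b\in[0,1]^n$, put each $i$ into $P$ with probability $a_i$ and each $j$ into $Q$ with probability $b_j$, independently. On every permutation, the average of $(w-\xi)^2$ is

$$(a^TXb-\xi)^2+\sum_{i,j}a_ib_j(1-a_ib_j)x_{ij}.$$

Therefore $L(a^TXb-\xi)^2\ge-n/4$. Shifting and scaling extends this to all real $a,b$, with a constant that depends only on the ranges of their entries.

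It now suffices to write the quadratic form $\Omega(M)=\sum\alpha_t\langle C^t,M\rangle^2$ as a sum of squares $(a^TMb)^2$, where the $C^t$ are normalized to vanish in the last row and column. Indeed, completing the square gives $F=\Omega(M-M^*)+c_0$ for some real matrix $M^*$ and some $c_0\ge-\frac14\sum\alpha_t$. The required decomposition is dual to a theorem of Calderón [6] (see also [18]), and we include the short argument.

With at most two classes of rows, each $C^t$ already has rank at most one. Otherwise let $m,m'$ be the first two rows of $M$, and write

$$\Omega=m^TG_0m+2m^TG_1m'+m'^TG_2m'.$$

The matrix $G_1$ is symmetric by Lemma 1, and $\ker G_0\subseteq\ker G_1$ since $\Omega\ge0$. Simultaneous diagonalization gives linearly independent vectors $b_s$ with $G_0=\sum b_sb_s^T$ and $G_1=\sum\eta_sb_sb_s^T$. Then $\Omega-\sum_s\big(b_s^T(m+\eta_sm')\big)^2$ depends only on $m'$. It is nonnegative, because $m$ can be chosen to make all subtracted squares vanish. So it is a sum of squares of linear forms in $m'$, as required.

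(ii) We use the biquadratic form of Choi and Lam [7],

$$\chi(s,t)=\sum_{a\in\mathbb Z_3}(s_a^2+s_{a+1}^2)\,t_a^2-2\sum_{a<b}s_as_bt_at_b,$$

which is nonnegative on $\mathbb R^3\times\mathbb R^3$. The quadratic part of our $F$ is a variant of a matrix that Størmer [24] used for a form of this kind.

Substitute $s_a-s_4$ for $s_a$ and $t_a-t_4$ for $t_a$. Expanding monomial by monomial, write the result as $\sum_p(s^T\bar A^ps)(t^T\bar B^pt)$, with symmetric $4\times4$ matrices whose row sums are zero.

All classes have size $m=n/4$. For distinct $i\in P_a$ and $k\in P_b$, put $A^p_{ik}=\bar A^p_{ab}$ if $a\ne b$, and $A^p_{ik}=\frac m{m-1}\bar A^p_{aa}$ if $a=b$. Let the diagonal be zero, and define $B^p$ likewise. These matrices have zero row sums. So, for a constant $\eta>0$, the array

$$\delta_{ik,jl}=\eta\sum_pA^p_{ik}B^p_{jl}$$

is balanced.

If $s$ is the vector of class sums of $a\in\mathbb R^n$, then $a^TA^pa=s^T\bar A^ps+O(\|a\|^2)$ and $\|s\|^2\le m\|a\|^2$. The same holds for $b$. Since $\chi\ge0$, we get $\Delta(ab^T)\ge-O(\eta)\,n\|a\|^2\|b\|^2$. For a small absolute constant $\eta$ we also have $|\delta|\le1$, and Lemma 5 applies with $K=2$.

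Let $W$ be constant on the boxes of the grid, with values $C_{ab}$ that vanish if $a=4$ or $b=4$. Then

$$\Delta(W)=\eta m^4\Big(\sum_{a\in\mathbb Z_3}(C_{aa}^2+C_{a+1,a}^2)-\sum_{a<b}(C_{aa}C_{bb}+C_{ab}C_{ba})\Big).$$

The bracket is 0 for the first term of (4), and $-1$ for each of the other three. The four arguments of $\varphi$ have mean zero and variance $O(n)$, so $\mathbb EF=O(n)$. By (7),

$$LF=O(n)-\frac{3\eta m^4}{n(n-1)},$$

which proves the claim. ∎

## 6. Conclusion

For the symmetric problem, it matters whether one imposes symmetry before or after combining ST-inequalities. Imposing it first misses facets that live on only four boxes, and it can weaken the lower bound by an arbitrary factor. The smaller set of variables is not the cause of this loss, since every ST-sum is an inequality in $x$ and $z$.

The gap results are asymptotic, and the constants in their proofs are large. They do not conflict with the good performance of box inequalities on the instances tested in [14]. The distances in Theorem 2 are also far from metric. We have not tested whether the inequalities (4), or the sums from Lemma 2, improve the bounds for instances of practical size. The two-term case of (4) is a natural first candidate, because it can be searched for over the same four sets of rows and columns as a 4-box inequality.
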